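# Residual Self-Join Sizes in Near-Optimal Space Õ(k + 1/ε²)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual self-join size of a data stream is its second frequency moment with the $k$ largest frequencies removed. We estimate it to within a factor $1\pm\epsilon$, with constant probability, by a linear sketch with $O(k\log k+\epsilon^{-2}\log^2k)$ counters. The estimator of Ganguly, Kesh and Saha uses more than $k/\epsilon^2$. We also prove that a linear sketch that works for all real vectors of sufficiently large dimension needs $\Omega(k+\epsilon^{-2}\log^2k)$ counters. In that model the optimum is therefore $\Theta(\epsilon^{-2}\log^2k)$ for $2\le k\le\epsilon^{-2}$, and it is determined to within a factor $O(\log k)$ for all larger $k$.

## 1 Introduction

The accuracy of a small summary of a table depends on the skew of the table. A standard measure of skew is the *residual self-join size*, which is the size of the self-join after the $k$ most frequent join values are discarded. It governs the error of CountSketch [5] and of the join size estimators of Ganguly, Kesh and Saha [8]. It is also the squared error of the best summary consisting of $k$ values and their frequencies, so it tells us what such a summary is worth before we build one.

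Over a data stream, the full self-join size can be tracked with $O(\epsilon^{-2})$ counters, and the frequent values can be found with roughly $k$ counters. The estimator for the residual in [8] pays the product of these two costs. We show that their sum is enough, up to logarithmic factors.

*Data Stream Model and Notation.* An update $(i,v)$ adds the integer $v$, of either sign, to coordinate $i$ of a frequency vector $f$ of dimension $N$. The sum of $|v|$ over the stream is $m$. We write $\|\cdot\|$ for the Euclidean norm, $f_S$ for $f$ with the coordinates outside $S$ set to zero, and $f_{-S}=f-f_S$. The residual self-join size is
$$T=\mathrm{SJ}^{res}(f,k)=\min_{|H|=k}\|f_{-H}\|^2 .$$
Let $P$ be a set attaining the minimum, and let $\tau$ be the $(k+1)$-th largest of the magnitudes $|f_i|$. Unless stated otherwise, $k\ge2$ and $0<\epsilon\le\frac12$.

A *linear sketch with $s$ counters* consists of a random real $s\times N$ matrix $A$, chosen independently of $f$, and a procedure that reads $A$ and $Af$. It is *$\epsilon$-accurate* if, for every $f\in\mathbb R^N$, its output lies in $(1\pm\epsilon)T$ with probability at least $\frac23$. We call an event *likely* if its probability can be made to exceed any fixed constant below 1 by adjusting the hidden constants. Each of our proofs intersects a bounded number of likely events.

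*Previous work.* The self-join size is estimated with $O(\epsilon^{-2})$ counters in [2, 1], and with constant update time in [19]. Theorem 3 of [8] estimates $T$ with $O(k\epsilon^{-2}\log m)$ counters. That algorithm finds a nearly optimal $k$-term approximation of $f$, subtracts it, and measures what is left. Price and Woodruff [18] showed that finding such an approximation takes $\Omega(k/\epsilon^2)$ counters, so this route cannot be improved by more than logarithmic factors. With $2k$ terms allowed, $O(k\epsilon^{-1}\log N)$ counters suffice [18], but the result only places the estimate between $\mathrm{SJ}^{res}(f,2k)$ and $T$, up to factors $1\pm\epsilon$.

Later work removes the dependence on $k$ by relaxing the guarantee. Nakos and Song [16] allow constant-factor slack in both the value and the rank. Woodruff and Zhou [21] obtain additive error $\epsilon\,\mathrm{SJ}^{res}(f,(1-\epsilon)k)$ in space $\tilde O(\epsilon^{-6})$. Lin, Nguyen and Woodruff [15] estimate top-$k$ and trimmed moments in space $\mathrm{poly}(\epsilon^{-1}\log N)$, under a condition on the $k$-th frequency. Li, Lin and Woodruff [14] treat the residuals of matrices and of higher moments. We know of no earlier algorithm with relative error $\epsilon$ at the exact rank $k$ in space $\tilde O(k+\epsilon^{-2})$, and of no earlier lower bound above $\Omega(k+\epsilon^{-2})$ counters.

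*Contributions.* Our algorithm LADDERSKETCH is $\epsilon$-accurate with
$$O(k\log k+\epsilon^{-2}\log^2k)$$
counters, and it processes an update in expected time $O(\log\frac k\epsilon)$. Neither bound depends on $N$. At $k=\epsilon^{-2}$ the cost falls from about $\epsilon^{-4}$ to about $\epsilon^{-2}$. The error of the best $k$-term summary can thus be estimated in roughly the square root of the space needed to find a nearly optimal one.

We prove that every $\epsilon$-accurate linear sketch has $\Omega(k+\epsilon^{-2}\log^2k)$ counters when $N\ge(k/\epsilon)^4$. Hence LADDERSKETCH is optimal among linear sketches up to a constant factor for $k\le\epsilon^{-2}$, and both logarithms are necessary. A variant with Gaussian measurements and exponential query time meets the lower bound when $\epsilon\ge k^{-1/2+\gamma}$ for a fixed $\gamma>0$. Between these two ranges, a gap of at most $O(\log k)$ remains.

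The method also applies to two streams with non-negative frequencies $f$ and $g$. With $\tilde O(\epsilon^{-2})$ counters it estimates, for all $k$ at once, the part of their join produced by the $k$ most productive join values. The additive error is $\epsilon\|f\|\|g\|$, which is the error obtained in [1] for the whole join.

The idea is to remove a rough top-$k$ set and then estimate the cost of its mistakes by sampling. An item on the wrong side of $\tau$ by a small margin $d$ costs about $\tau d$. With $\epsilon^{-2}$ buckets, the mistake becomes visible in a sample of rate about $d^2/(\epsilon^2T)$. Its contribution to the variance is then about $\epsilon^2\tau^2T$, whatever $d$ is, and there are only $O(T/\tau^2)$ mistakes. The nested samples come from [10, 7, 4], and the exchange of precision for sampling rate is that of [3].

*Organization.* Section 2 collects the tools. Section 3 describes and analyzes LADDERSKETCH, and Section 4 gives its variants. Section 5 proves the lower bound, and Section 6 concludes.

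## 2 Review

*Hash tables of sketches.* A *table* with $B$ buckets uses a pairwise independent hash function $h$ and, independently, four-wise independent signs $\xi_i$. When it holds a vector $v$, bucket $b$ contains $X_b=\sum_{h(i)=b}\xi_iv_i$. Its estimate of $v_i$ is $v_i'=\xi_iX_{h(i)}$. Different tables are independent. By linearity, a known vector can be subtracted from a table at query time.

**Lemma 1.** *(a)* [2, 19] *The sum $\sum_bX_b^2$ has mean $\|v\|^2$ and variance at most $2\|v\|^4/B$.*

*(b) The vector $v'$ has mean $v$ and covariance at most $(2\|v\|^2/B)I$.*

*(c) Let $x',y'$ be independent random vectors with means $x,y$ and covariances at most $\lambda I$. For a fixed set $E$ and fixed signs, $\sum_{i\in E}\pm x_i'y_i'$ has mean $\sum_{i\in E}\pm x_iy_i$ and variance at most $\lambda(\|x_E\|^2+\|y_E\|^2)+\lambda^2|E|$.*

*Proof.* In (b), the covariance has diagonal entries $(\|v\|^2-v_i^2)/B$ and off-diagonal entries $v_iv_l/B$. It is therefore at most $(\|v\|^2I+vv^{\mathsf T})/B$. In (c), expand $x'_iy'_i$ about the means. The two linear sums and the bilinear sum are uncorrelated, and their variances are at most $\lambda\|y_E\|^2$, $\lambda\|x_E\|^2$ and $\lambda^2|E|$. □

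*Algorithm CountSketch.* This algorithm estimates each coordinate by the median of the estimates from several tables.

**Theorem 1 ([5]).** *Let $f\in\mathbb R^n$, $B\ge1$ and $0\le k\le B$. With $O(\log n)$ tables of $O(B)$ buckets, it is likely that every coordinate is estimated to within $(\mathrm{SJ}^{res}(f,k)/B)^{1/2}$.*

*Two facts about residuals.* The first is the exchange argument of [8, Lemma 5].

**Lemma 2.** *Suppose that the items of a set containing $P$ have estimates with error at most $\Delta$. Let $H$ consist of the $k$ items of this set with the largest estimated magnitudes. Then every $i\in H\setminus P$ has $\tau-2\Delta\le|f_i|\le\tau$, and*
$$\|f_{-H}\|^2-T\le4\Delta\sum_{i\in H\setminus P}(|f_i|+\Delta).$$

*Proof.* Match each $i\in H\setminus P$ with a distinct $l\in P\setminus H$. Then $|f_i|\le\tau\le|f_l|\le|f_i|+2\Delta$. The left side is the sum of $f_l^2-f_i^2$ over the pairs. □

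**Lemma 3.** *Let $v$ be supported on $\Omega$, let $z$ be any vector, and let $u=v+z_{-\Omega}$. Then*
$$\left|\mathrm{SJ}^{res}(v+z,k)^{1/2}-\mathrm{SJ}^{res}(u,k)^{1/2}\right|\le\|z_\Omega\|,$$
$$0\le\mathrm{SJ}^{res}(v,k)+\|z_{-\Omega}\|^2-\mathrm{SJ}^{res}(u,k)\le k\|z\|_\infty^2 .$$

*Proof.* The square root of the residual is the distance to the set of $k$-sparse vectors, so it is 1-Lipschitz. For the second claim, the sum of the $k$ largest squares of $u$ is at least that of $v$, and exceeds it by at most $k\|z\|_\infty^2$. □

## 3 Algorithm LADDERSKETCH for residual self-join estimation

We aim for error $O(\epsilon T)$ with $\epsilon\le\frac1{48}$, and rescale $\epsilon$ at the end. All the structures below are independent and are maintained in one pass. The decisions are made at query time.

*Step 1: reducing the domain.* Let $q=k+\lceil k^2/\epsilon^2\rceil$. Map each update through the hash function and signs of one table with $n=\Theta(q^2)$ buckets. This table is not stored. Its bucket vector is the input to the remaining steps, in which $f,T,P,\tau$ refer to that vector.

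*Step 2: finding a head.* This step computes the following rough information.

**Definition 1.** *A* head *consists of sets $H\subset C$ with $|H|=k<|C|\le k^{c}$, for an absolute constant $c$, a vector $\hat f$ supported on $H$, and numbers $U$ and $\bar\tau$. Let $e=f-\hat f$, and let $\tau_*$ be the $(k+1)$-th largest of the $|f_i|$, $i\in C$. We require:*

- *(H1) $\|e\|^2\le U=O(T)$;*
- *(H2) $T_C:=\min_{H'\subseteq C,\,|H'|=k}\|f_{-H'}\|^2\le(1+O(\epsilon))T$;*
- *(H3) $\mu\le\bar\tau\le4\mu$, where $\mu=\max(\tau_*,\sqrt{U/k})$.* □

Run CountSketch with $B=k$. Let $H$ be the $k$ items of largest estimated magnitude, and let $\hat f$ hold their estimates. Obtain $U\in[\|e\|^2,4\|e\|^2]$ from Lemma 1(a). If $U=0$, return 0.

If $k\ge\epsilon^{-1/3}$, let $C$ be the whole reduced domain. Otherwise run a second CountSketch with $B=k/\epsilon$. Let $F$ be the set of items whose estimated magnitude in it is at least half of the $(k+1)$-th largest. Estimate the items of $F$ again, by the median of three tables with $O(\epsilon^{-2})$ buckets. Then $C$ is the union of $H$, the top $k^4$ items of the second CountSketch, and the top $k$ items of $F$ under the new estimates.

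In both cases, $\bar\tau$ is $2\sqrt{U/k}$ plus the $(k+1)$-th largest magnitude that the first CountSketch assigns to an item of $C$.

*Step 3: measuring the rough residual.* Let $V=\|f_{-H}\|^2=\|e\|^2-\|e_H\|^2$. Two tables with $k+\lceil\epsilon^{-2}\rceil$ buckets give estimates $e'$ and $e''$ of $e$. Put
$$\hat V=\sum_bX_b^2-\sum_{i\in H}e_i'e_i'',$$
where the $X_b$ are the buckets of the first of these tables.

The excess of $V$ over $T_C$ may be as large as $\Theta(T)$, and the remaining steps estimate it. Let $\chi_i=-1$ on $H$ and $\chi_i=+1$ on $C\setminus H$. For a threshold $t\ge0$, define
$$w_i(t)=\max\{0,\chi_i(f_i^2-t^2)\},\qquad W(t)=\sum_{i\in C}w_i(t).$$
Then $V-W(t)=\|f_{-C}\|^2+\sum_{i\in C}\min(f_i^2,t^2)-kt^2$, and so
$$T_C=V-W(\tau_*).\tag{1}$$
This is a form of the usual threshold formula for a sum of $k$ largest terms [17].

*Ladders.* A *ladder* has levels $j=0,\dots,L$, where $L=\lceil\log_4k^c\rceil$. The set $S_0$ is the whole reduced domain. The set $S_{j+1}$ keeps each item of $S_j$ with probability $\frac14$, using a fresh pairwise independent hash function. Level $j$ stores $f_{S_j}$ in $O(\log k)$ tables of $O(\epsilon^{-2})$ buckets.

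At query time we subtract $\hat f_{S_j}$, estimate $e_{S_j}$, and add $\hat f_{S_j}$ back. Two of the tables are reserved, and they give unbiased estimates $f'_{ij}$ and $f''_{ij}$ of $f_i$ for $i\in S_j$. The median of the others gives an estimate $\tilde f_{ij}$. The *resolution* of level $j$ is
$$\sigma_j=\epsilon\,2^{-j}\sqrt U .$$
Steps 4 and 5 each use their own ladder.

*Step 4: choosing a threshold.* For $0\le t\le2\bar\tau$, let
$$\hat D_j(t)=4^j\Big(\big|\{i\in H\cap S_j:|\tilde f_{ij}|<t\}\big|-\big|\{i\in(C\setminus H)\cap S_j:|\tilde f_{ij}|\ge t\}\big|\Big).$$
Extend this non-decreasing function by $-\infty$ on $t<0$ and by $+\infty$ on $t>2\bar\tau$. For any function $G$ of this kind and any $r\ge0$, define the *window*
$$I(G,r)=\big[\inf\{t:G(t)\ge-r\},\ \sup\{t:G(t)\le r\}\big].$$
It is a non-empty subinterval of $[0,2\bar\tau]$, it grows with $r$, and $|G|\le r$ in its interior.

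Put $\nu=U/\bar\tau^2$ and $r_j=K2^j\sqrt\nu$, where $K\ge128$ is a large constant. Call level $j$ *wide* if $I(\hat D_j,r_j)$ has length at least $4\sigma_j$. Take the first wide level and cut $2\sigma_j$ from each end of this window. Let $\hat\tau$ be the remaining point nearest to the left end of $I(\hat D_j,0)$. If no level is wide, put $\hat\tau=0$. This choice of scale is in the spirit of Lepski's method [13].

*Step 5: estimating the correction.* An item $i\in C\cap S_j$ is *exposed at level $j$* if $j$ is the first level at which $\chi_i(|\tilde f_{ij}|-\hat\tau)>2\sigma_j$. Let $E_j$ be the set of these items. The algorithm returns $\hat V-\hat W$, where
$$\hat W=\sum_{j=0}^L4^j\sum_{i\in E_j}\chi_i\big(f'_{ij}f''_{ij}-\hat\tau^2\big).$$

**Theorem 2.** LADDERSKETCH *is an $\epsilon$-accurate linear sketch with $O(k\log k+\epsilon^{-2}\log^2k)$ counters. On a stream it uses that many words of $O(\log\frac{mN}\epsilon)$ bits, including its hash functions. An update takes expected time $O(\log\frac k\epsilon)$, and a query takes time polynomial in $k/\epsilon$.* □

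*Analysis.* We follow the steps in order.

**Lemma 4.** *It is likely that Step 1 changes the residual by a factor $1\pm O(\epsilon)$.*

*Proof.* In this proof, $f$ and $T$ refer to the original vector. Let $y$ be $f$ without its top $q$ items, so that $\|y\|^2\le T$ and $\|y\|_\infty^2\le\epsilon^2T/k^2$. Let $v$ and $z$ be the hashed images of $f-y$ and $y$, and let $\Omega$ be the set of buckets of the top $q$ items. It is likely that these items do not collide, and then $\mathrm{SJ}^{res}(v,k)+\|y\|^2=T$. Moreover,
$$\mathsf E\|z_\Omega\|^2\le\frac{qT}{n}=O(\epsilon^2T),\qquad\mathsf E\|z\|_4^4\le\|y\|_4^4+\frac{3T^2}n=O\!\left(\frac{\epsilon^2T^2}{k^2}\right).$$
So it is likely that $\|z_\Omega\|=O(\epsilon\sqrt T)$ and $k\|z\|_\infty^2=O(\epsilon T)$. By Lemma 1(a), it is also likely that $\|z\|^2=\|y\|^2\pm O(\epsilon T)$. Lemma 3 completes the proof. □

**Lemma 5.** *Step 2 uses $O(k\log k+\epsilon^{-2})$ counters and is likely to produce a head.*

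*Proof.* If $k\ge\epsilon^{-1/3}$, then $n=k^{O(1)}$ and the cost is $O(k\log k)$. Otherwise the cost is $O(\epsilon^{-4/3}\log\frac1\epsilon+\epsilon^{-2})$. In both cases $|C|\le k^{O(1)}$.

The first CountSketch has error at most $\Delta=\sqrt{T/k}$. Lemma 2 and the Cauchy–Schwarz inequality give $V\le9T$, so $\|e\|^2\le10T$. This proves (H1). Since $T\le V\le U$, we have $\Delta\le\sqrt{U/k}$. Hence $\bar\tau-\tau_*$ lies between $\sqrt{U/k}$ and $3\sqrt{U/k}$, which proves (H3).

Property (H2) needs proof only when $k<\epsilon^{-1/3}$. The second CountSketch has error at most $\theta=\sqrt{\epsilon T/k}$. If $\tau\le10\theta$, then by Lemma 2 its top $k$ items leave a residual of at most $T+44\epsilon T$.

Suppose that $\tau>10\theta$. Then $F\supseteq P$, and every item of $F$ has magnitude at least $\tau/3$. Thus $M=|F|$ satisfies
$$M\le k+9T/\tau^2\le2k/\epsilon .$$
If $M\le k^4$, then $P\subseteq F\subseteq C$ and we are done. Otherwise $\tau=O(\sqrt{T/M})$, and also $k\epsilon\sqrt M\le\sqrt2$.

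Put $\Delta'=\epsilon M^{1/4}\sqrt T$. A table with $b\epsilon^{-2}$ buckets misestimates a given item by more than $\Delta'$ with probability at most
$$\frac{k\epsilon^2+M^{-1/2}}b\le\frac{3}{b\sqrt M}.$$
The first term accounts for a collision with $P$, and the second is Chebyshev's inequality for the other items. Taking the median of three tables squares this probability, up to a factor of 3 (compare [12]). For a large constant $b$, it is therefore likely that all of $F$ is estimated to within $\Delta'$. By Lemma 2, the top $k$ items of $F$ leave an excess of at most
$$4k\Delta'(\tau+\Delta')=O(\epsilon T)\big(kM^{-1/4}+k\epsilon\sqrt M\big)=O(\epsilon T).\qquad\square$$

From now on we fix a head with $U>0$.

**Lemma 6.** *It is likely that $\hat V=V\pm O(\epsilon T)$. It is also likely that the following hold at all levels $j$ of a ladder.*

*(a) Given the samples, the estimates from each reserved table have covariance at most $\sigma_j^2I$.*

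*(b) $|\tilde f_{ij}-f_i|\le\sigma_j$ for all $i\in C\cap S_j$.*

*Proof.* By Lemma 1, both sums in $\hat V$ are unbiased and have variance $O(\epsilon^2U^2)$.

The sequence $4^j\|e_{S_j}\|^2$ is a non-negative martingale whose initial value is at most $U$. By the maximal inequality, it is likely to be $O(U)$ for all $j$ at once. With a large enough constant in the number of buckets, Lemma 1(b) then bounds the covariance of every table at level $j$ by $\frac1{10}\sigma_j^2I$. This gives (a). It also shows that one table misses a given $f_i$ by more than $\sigma_j$ with probability at most $\frac1{10}$. A Chernoff bound for the median and a union bound over the at most $(L+1)k^c$ pairs $(i,j)$ give (b). □

For Step 4, define
$$n_-(t)=|\{i\in H:|f_i|<t\}|,\qquad n_+(t)=|\{i\in C\setminus H:|f_i|\ge t\}|,$$
and let $D=n_--n_+$, extended outside $[0,2\bar\tau]$ in the same way as $\hat D_j$. On $[0,2\bar\tau]$ we have $D(t)=k-|\{i\in C:|f_i|\ge t\}|$. Thus $D<0$ up to and including $\tau_*$, and $D\ge0$ after it. In particular, $\tau_*$ is the left end of $I(D,0)$ and lies in every window of $D$. Also $W'(t)=2tD(t)$ except at finitely many points, so $\tau_*$ minimizes $W$ on $[0,2\bar\tau]$.

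**Lemma 7.** *It is likely that $W(\hat\tau)\le W(\tau_*)+O(\epsilon T)$ and $\hat\tau^2n_-(\hat\tau)=O(T)$.*

*Proof.* Since $\tau_*^2\le T\le U$, property (H3) gives $\frac1{16}\le\nu\le k$. We first show that
$$\min(n_-(t),n_+(t))\le16\nu\ \text{ for all }t,\qquad\text{and}\qquad|I(D,64\nu)|\ge\bar\tau/8.\tag{2}$$
If $\tau_*\le\sqrt{U/k}$, then $n_-\le k\le16\nu$, and the window contains $[\tau_*,2\bar\tau]$. Otherwise $\bar\tau\le4\tau_*$, and we use $n_+(t)\le U/t^2$. This gives $n_-(\tau_*)<n_+(\tau_*)\le16\nu$, and the first claim follows by monotonicity. It also gives $D(\tau_*/2)\ge-64\nu$, so the window contains $[\tau_*/2,\tau_*]$.

*The critical level.* Let $j_*$ be the first level $j$ with $|I(D,r_j/2)|\ge6\sigma_j$. The first $j$ with $2^j\ge\sqrt\nu$ has $r_j/2\ge64\nu$ and $\sigma_j\le\epsilon\bar\tau$, so it qualifies by (2). Hence $j_*\le L$ and $2^{j_*}\le4\sqrt\nu$. Write $\rho=r_{j_*}$ and $\sigma=\sigma_{j_*}$. These numbers do not depend on the ladder, and $\rho\le4K\nu$.

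*Sampling error.* Define $D_j$ like $\hat D_j$, with true frequencies in place of estimates. By Lemma 6(b),
$$D_j(t-\sigma_j)\le\hat D_j(t)\le D_j(t+\sigma_j).\tag{3}$$
We claim it is likely that, for all $j\le j_*$, all $t$, and all multiples $y$ of $\rho/16$ with $|y|\le2\rho$,
$$D(t)\le y\Rightarrow D_j(t)<y+\tfrac\rho{16},\qquad D(t)\ge y\Rightarrow D_j(t)>y-\tfrac\rho{16}.\tag{4}$$
Both functions are non-decreasing, and $D_j$ is constant on each step of $D$. For the first implication it is thus enough to check one point $t$ of the last step in $[0,2\bar\tau]$ on which $D\le y$. Let $u=y-D(t)\ge0$. The mean of $D_j(t)$ is $D(t)$. By pairwise independence and (2), its variance is at most
$$4^j(n_-(t)+n_+(t))\le4^j(u+2\rho+32\nu).$$
So the implication fails with probability at most
$$\frac{4^j(u+2\rho+32\nu)}{(u+\rho/16)^2}=O\!\left(4^j\Big(\frac1\rho+\frac\nu{\rho^2}\Big)\right)=O\!\left(\frac{4^{j-j_*}}K\right).$$
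The second implication is symmetric. The sum over $j\le j_*$ and the 65 values of $y$ is $O(1/K)$, which proves the claim.

From (3) and (4), for $j\le j_*$ and $r\in\{0,\rho/8,\rho\}$,
$$I(\hat D_j,r)\subseteq I(D,r+\rho/16)+[-\sigma_j,\sigma_j].\tag{5}$$

*The chosen level.* By (3) and (4), $I(\hat D_{j_*},\rho)$ contains $I(D,\rho/2)$ with $\sigma$ cut from each end. Hence level $j_*$ is wide. If $j_*\ge1$, its minimality gives
$$|I(D,\rho/4)|<12\sigma.\tag{6}$$
A level $j\le j_*-3$ has $r_j\le\rho/8$. If it were wide, (5) would give $|I(D,\rho/4)|\ge2\sigma_j\ge16\sigma$, contrary to (6). So the chosen level $j$ lies between $j_*-2$ and $j_*$, and $\sigma_j\le4\sigma$.

*The chosen threshold.* Let $z$ be the left end of $I(\hat D_j,0)$. If $j_*\ge1$, then (5) and (6) give $|z-\tau_*|\le12\sigma+\sigma_j$. If $j_*=0$, the same bound follows from (3), because $D_0=D$. As $|\hat\tau-z|\le2\sigma_j$, we obtain $|\hat\tau-\tau_*|\le24\sigma$.

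Because $2\sigma_j$ was cut from each end of the window, (5) places $\hat\tau$ in the interior of $I(D,2\rho)$. Thus $|D|\le2\rho$ at $\hat\tau$ and strictly between $\hat\tau$ and $\tau_*$. Therefore
$$W(\hat\tau)-W(\tau_*)\le2\rho\,|\hat\tau^2-\tau_*^2|\le2\rho\cdot3\bar\tau\cdot24\sigma=144K\epsilon U.$$
Finally, (2) gives $\hat\tau^2n_-(\hat\tau)\le4\bar\tau^2(16\nu+2\rho)=O(U)$. □

For Step 5, fix $\hat\tau$ and write
$$w_i=w_i(\hat\tau),\qquad a_i=\max(|f_i|,\hat\tau),\qquad Q=\sum_{i:\,w_i>0}a_i^2 .$$

**Lemma 8.** *It is likely that $\hat W=W(\hat\tau)\pm O(\sigma_0\sqrt Q)$.*

*Proof.* For the analysis, move each $\tilde f_{ij}$ to the nearest point of $[f_i-\sigma_j,f_i+\sigma_j]$. By Lemma 6(b), it is likely that this changes nothing. Let $A_j=(C\cap S_j)\setminus(E_0\cup\dots\cup E_j)$. The margin $\chi_i(|f_i|-\hat\tau)$ exceeds $\sigma_j$ on $E_j$ and is at most $3\sigma_j$ on $A_j$. Hence
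$$i\in E_j\Rightarrow w_i>0\text{ and }a_i\ge\sigma_j,\qquad\qquad i\in A_j\Rightarrow w_i\le6\sigma_ja_i.\tag{7}$$

For fixed weights $x$ on $C$, write $x(S)=\sum_{i\in S}x_i$ and define
$$Y_j(x)=\sum_{l\le j}4^l\,x(E_l)+4^j\,x(A_j).$$
The sets $E_{j+1}$ and $A_{j+1}$ partition $A_j\cap S_{j+1}$. So $Y_j(x)$ is a martingale with $Y_0(x)=x(C)$, and its increment after level $j$ has conditional variance $3\cdot16^j\sum_{i\in A_j}x_i^2$.

There are three sources of error. The first is sampling. By (7) and $\Pr\{i\in A_j\}\le4^{-j}$,
$$\mathrm{Var}[Y_L(w)]\le3\sum_{i:\,w_i>0}w_i^2\sum_{j:\,2^j\le6\sigma_0a_i/w_i}4^j\le144\,\sigma_0^2Q.$$

The second comes from the items that are never exposed. Since $4^L\ge|C|$,
$$\mathsf E[4^Lw(A_L)]\le6\sigma_L\sum_{i:\,w_i>0}a_i\le6\sigma_L\sqrt{|C|Q}\le6\sigma_0\sqrt Q.$$
It is therefore likely that $\sum_j4^jw(E_j)=W(\hat\tau)\pm O(\sigma_0\sqrt Q)$.

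The third comes from the reserved tables. Condition on everything else, and assume Lemma 6(a). By Lemma 1(c) and (7), $\hat W$ has mean $\sum_j4^jw(E_j)$ and variance at most
$$\sum_j16^j\sum_{i\in E_j}(2\sigma_j^2a_i^2+\sigma_j^4)\le3\sigma_0^2\sum_j4^j\sum_{i\in E_j}a_i^2\le3\sigma_0^2\,Y_L(x).$$
Here $x_i=a_i^2$ if $w_i>0$, and $x_i=0$ otherwise. Since $\mathsf E[Y_L(x)]=Q$, the inequalities of Markov and Chebyshev finish the proof. □

*Proof (of Theorem 2).* Lemma 7 gives $Q\le V+\hat\tau^2n_-(\hat\tau)=O(T)$. By Lemmas 6–8, equation (1) and (H2), it is likely that
$$\hat V-\hat W=V-W(\tau_*)\pm O(\epsilon T)=(1\pm O(\epsilon))T.$$
Lemma 4 transfers this to the original vector.

The ladders have $O(\epsilon^{-2}\log^2k)$ counters, and Steps 2 and 3 have $O(k\log k+\epsilon^{-2})$. On a stream, each counter is an integer of magnitude at most $m$, and each hash function takes $O(1)$ words. An update touches $O(\log n)$ tables outside the ladders, and it reaches level $j$ of a ladder with probability $4^{-j}$. A query examines only the reduced domain. □

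## 4 Variants of LADDERSKETCH

### 4.1 Space independent of $k$

If an additional error of $\epsilon k\tau^2$ is acceptable, the dependence on $k$ disappears.

**Theorem 3.** *There is a linear sketch with $O(\epsilon^{-2}\log^2\frac1\epsilon)$ counters that is likely to estimate $T$ to within $\epsilon(T+k\tau^2)$.*

*Proof.* Let $p=b/(\epsilon^2k)$ for a large constant $b$. If $p\ge1$, use Theorem 2. Otherwise sample the items pairwise independently at rate $p$. Apply Theorem 2 to the sample with rank $k'=\lceil(1+\epsilon)pk\rceil=O(\epsilon^{-2})$, and divide the answer by $p$.

It is likely that the sample contains $(1\pm\epsilon)pk$ items of $P$. Let $Z$ be the sum of squares of the sampled items outside $P$. The residual of the sample then lies between $Z-3\epsilon pk\tau^2$ and $Z$. The variable $Z/p$ has mean $T$ and standard deviation at most $\sqrt{\tau^2T/p}\le\epsilon(T+k\tau^2)/\sqrt b$. Rescaling $\epsilon$ completes the proof. □

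### 4.2 Algorithm LADDERSKETCH-G for large $k$

The term $k\log k$ in Theorem 2 arises only in Step 2. When $k\tau^2/T$ is small, Theorem 3 already gives relative error. When it is large, the top items stand far above the noise, and $O(k)$ Gaussian measurements are enough to find a head. LADDERSKETCH-G tests which case holds. It uses a dense real matrix and exhaustive search, so the next theorem concerns only the number of counters.

**Theorem 4.** *Fix $0<\gamma<\frac12$. If $\epsilon\ge k^{-1/2+\gamma}$, there is an $\epsilon$-accurate linear sketch with $O(k)$ counters, where the constant depends on $\gamma$.*

*Proof.* After Step 1, the dimension is $n=k^{O(1)}$. We use two facts about a $d\times l$ standard Gaussian matrix with $d\ge\max(2l,l+4)$ [9, Section 10.1]. For $\theta\le\frac1{6}$, its least singular value is below $\theta\sqrt d$ with probability at most $(6\theta)^{d/2}$. The expected squared Frobenius norm of its pseudoinverse is $l/(d-l-1)$.

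Let $G$ be a $d\times n$ matrix of independent $\mathcal N(0,1/d)$ entries, with $d=O(k/\gamma)$, and put $\theta=k^{-\gamma/4}/6$. A union bound over at most $n^{2k}$ supports makes it likely that $\|Gx\|\ge\theta\|x\|$ for all $2k$-sparse $x$. Let $u$ be a $k$-sparse minimizer of $\|G(f-u)\|$. It is likely that $\|G(u-f_P)\|\le2\|Gf_{-P}\|=O(\sqrt T)$, and then
$$T\le\|f-u\|^2=O(k^{\gamma/2}T).$$
Obtain $Z\in[\|f-u\|^2,4\|f-u\|^2]$ from Lemma 1(a), and return 0 if $Z=0$. Apply CountSketch to $f-u$ with $B=k/\log k$, and add $u$ back. With $O(k)$ counters, this estimates every $f_i$ to within $\Delta=\sqrt{Z\log k/k}$. Let $\tilde\tau$ be the $(k+1)$-th largest estimated magnitude.

If $\tilde\tau<5\Delta$, then $k\tau^2=O(k^{\gamma/2}\log k)\,T$. Use Theorem 3 with accuracy $\epsilon k^{-3\gamma/4}$. It has $O(k^{1-\gamma/2}\log^2k)=O(k)$ counters and error $O(\epsilon T)$.

If $\tilde\tau\ge5\Delta$, then $\tau\ge4\Delta$. Let $H$ be the top $k$ items by estimated magnitude. By Lemma 2, every $i\in H\setminus P$ has $|f_i|\ge2\Delta$, and so
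$$V\le T+3\sum_{i\in H\setminus P}f_i^2\le4T.$$
Compute $\hat f$ by least squares on the support $H$, from $2k+2$ fresh Gaussian measurements. The part of these measurements due to $f_{-H}$ is isotropic Gaussian noise, independent of the columns in $H$. The second fact therefore gives $\mathsf E\|f_H-\hat f\|^2\le V$.

Obtain $U$ as in Step 2, let $C$ be the reduced domain, and put $\bar\tau=\tilde\tau+\Delta+\sqrt{U/k}$. These data are likely to form a head. Steps 3–5 then use $O(k+\epsilon^{-2}\log^2k)=O(k)$ counters. □

### 4.3 The contribution of the top $k$ values to a join

Let two streams have non-negative frequency vectors $f$ and $g$. Let $J_k$ be the sum of the $k$ largest products $f_ig_i$, so that $J_N$ is the join size.

**Theorem 5.** *There are linear sketches of $f$ and $g$, with shared random choices and $O(\epsilon^{-2}\log^3\frac N\epsilon)$ counters, that are likely to estimate all of $J_1,\dots,J_N$ to within $\epsilon\|f\|\|g\|$.*

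*Proof.* Use Lemma 1(a) to rescale at query time, so that both norms lie in $[\frac12,1]$. (If either norm is zero, so is every $J_k$.) Put $w_i(t)=\max(0,f_ig_i-t)$ and $W(t)=\sum_iw_i(t)$. Then
$$J_k=\min_{0\le t\le1}\big(kt+W(t)\big).$$
Build ladders for $f$ and $g$ on the original domain, with common samples and independent tables. Take $\hat f=0$ and $U=1$, let $C$ be the whole domain, and use $O(\log N)$ levels with $O(\log N)$ tables each.

For a fixed $t$, expose an item at the first level where $\tilde f_{ij}-2\sigma_j$ and $\tilde g_{ij}-2\sigma_j$ are both positive and their product exceeds $t$. Credit it with $4^j(f'_{ij}g'_{ij}-t)$. Then (7) holds with $a_i=\max(f_i,g_i)$, and $Q\le2$. The proof of Lemma 8 applies unchanged and gives $W(t)\pm O(\epsilon)$.

The median of $O(\log\frac N\epsilon)$ copies is accurate at all multiples of $\epsilon/N$ in $[0,1]$ simultaneously. Each function $kt+W(t)$ is $N$-Lipschitz, so minimizing over this grid gives every $J_k$ to within $O(\epsilon)$. □

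## 5 Lower bound

**Theorem 6.** *Let $N\ge(k/\epsilon)^4$. Every $\epsilon$-accurate linear sketch has $s=\Omega(k+\epsilon^{-2}\log^2k)$ counters. Every one-pass algorithm with the same accuracy on insert-only streams uses $\Omega(k+\epsilon^{-2})$ bits.* □

*Analysis.* As in [18], a Gaussian tail turns the sketch into a noisy channel. We plant slightly more than $k$ equal items and lower a few of them, by amounts on $\Theta(\log k)$ different scales. One logarithm is the price of noticing a rare lowered item, as in the estimation of sparse sums [6]. The other arises because the sketch must divide its precision among the scales.

We may assume that $A$ has orthonormal rows. We also use *padding*: adding $k-k'$ known, very large coordinates turns an instance with rank $k'\le k$ into one with rank $k$ and the same residual.

**Lemma 9.** *$s\ge(k+1)/3$, and $s=\Omega(\epsilon^{-2})$.*

*Proof.* Fix $k+1$ coordinates and choose one of them, $i$, uniformly. Give the others independent standard Gaussian values. Give $i$ either the value 0 or a value $\beta>0$. The residual is zero in the first case and positive in the second, so the sketch distinguishes the cases with advantage at least $\frac13$.

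At most $s$ of the $k+1$ columns of $A$ lie outside the span of the other $k$. For any other column $i$, the sketch has a density on that span, and the total variation distance between the two cases tends to 0 with $\beta$. Averaging over $A$ and $i$ and letting $\beta\to0$ gives $s/(k+1)\ge\frac13$.

For the second bound we may assume that $\epsilon$ is small, and we pad from rank 0. An accurate sketch distinguishes $\mathcal N(0,I)$ from $\mathcal N(0,(1+10\epsilon)I)$ with constant advantage. The Kullback–Leibler divergence between their sketches is $O(s\epsilon^2)$. □

**Lemma 10.** *There is a constant $k_0$ such that, if $k_0\le k\le1/\epsilon$ and $N\ge\frac12(k/\epsilon)^4$, then $s=\Omega(\epsilon^{-2}\log^2k)$.*

*Proof.* In this proof, $o(\cdot)$ refers to $k\to\infty$, uniformly in $\epsilon$, and we put
$$h=\lfloor k^{1/4}\rfloor,\quad n=k+h,\quad L=\lfloor\tfrac14\log_2h\rfloor,\quad\eta=100\epsilon,\quad p=\frac h{4nL}.$$

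*The two distributions.* Draw $\delta_1,\dots,\delta_n$ independently. Under hypothesis $b\in\{0,1\}$, the value $\delta_i=\eta2^l$ has probability $p(1+b2^{-l})$ for each $l=1,\dots,L$, and otherwise $\delta_i=0$. All these values are at most $\frac12$ for large $k$. Form $v$ by adding $1-\delta_i$ at an independent uniformly random position, for each $i$. The input is $f=v+z$, where $z\sim\mathcal N(0,\frac hNI)$.

*The residual distinguishes them.* The expected number of non-zero $\delta_i$ is at most $h/2$. With probability $1-o(1)$, there are at most $h$ of them and the positions are distinct. Then
$$\mathrm{SJ}^{res}(v,k)=h-Y,\qquad\text{where }Y=\sum_i(2\delta_i-\delta_i^2).$$
Let $\Omega$ be the support of $v$. We have $\mathsf E\|z_\Omega\|^2\le nh/N$, $\mathsf E\|z\|_4^4=3h^2/N$ and $\mathrm{Var}[\|z\|^2]=2h^2/N$. By Lemma 3, $T=2h-Y\pm\epsilon h$ with probability $1-o(1)$.

The means of $Y$ under the two hypotheses differ by at least $npL\eta=25\epsilon h$. Under either hypothesis,
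$$\mathrm{Var}[Y]=O(np\,\eta^24^L)=O(\epsilon^2h^{3/2})=o(\epsilon^2h^2).$$
An accurate estimate is within $3\epsilon h$ of $T$, so it identifies $b$ with probability at least $\frac23-o(1)$.

*Reduction to independent observations.* Reveal $A$ and the positions. Let $u_i$ be $\sqrt{N/h}$ times the column of $A$ at the $i$-th position. After scaling and subtracting known terms, the sketch is distributed as $\sum_i\delta_iu_i+\mathcal N(0,I)$. Since $A$ has orthonormal rows,
$$\mathsf E\|u_i\|^2=s/h,\qquad\mathsf E\langle u_i,u_l\rangle^2=s/h^2\quad(i\ne l).$$
Put $\omega_i=\sum_{l=1}^n|\langle u_i,u_l\rangle|$. Then
$$\mathsf E[\omega_i]\le(s+n\sqrt s)/h\le(2s+n^2)/h.\tag{8}$$
Indices with $\omega_i=0$ do not affect the sketch, and we discard them. By diagonal dominance, the Gram matrix of the $u_i$ is at most $\mathrm{diag}(\omega)$. Equivalently, $\sum_iu_iu_i^{\mathsf T}/\omega_i\preceq I$. Hence the sketch can be simulated from independent observations $y_i\sim\mathcal N(\delta_i,1/\omega_i)$, by forming $\sum_iy_iu_i$ and adding Gaussian noise with the missing covariance.

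*The information in one observation.* Call scale $l$ *visible* for $i$ if $\omega_i\eta^24^l>\frac14\ln k$. If $\delta_i$ is on a visible scale, we reveal $\delta_i$ itself. Otherwise we reveal $y_i$. This can only help the observer. The revealed values contribute at most
$$\sum_{l\text{ visible}}p\,4^{-l}\le\frac{16}3\cdot\frac{p\,\omega_i\eta^2}{\ln k}$$
to the $\chi^2$-divergence of hypothesis 1 from hypothesis 0.

For the rest, let $\varphi_0$ and $\varphi_l$ be the densities of $y_i$ when $\delta_i=0$ and $\delta_i=\eta2^l$. Under hypothesis 0, the sub-probability density of a revealed $y_i$ is at least $\varphi_0/2$. The two hypotheses differ in this density by
$$p\sum_{l\text{ not visible}}2^{-l}\varphi_l-p\sum_{l=1}^L2^{-l}\varphi_0 .$$
On a scale that is not visible, $\int\varphi_l^2/\varphi_0=\exp(\omega_i\eta^24^l)\le k^{1/4}$. By the triangle inequality in $L^2(1/\varphi_0)$, this part contributes at most $8p^2k^{1/4}$.

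The Kullback–Leibler divergence is at most the $\chi^2$-divergence, and it adds over independent observations. By (8), its average over $A$ and the positions is at most
$$\frac{4\eta^2(2s+n^2)}{3L\ln k}+8np^2k^{1/4}=O\!\left(\frac{\epsilon^2s}{\log^2k}\right)+o(1),$$
where we used $\eta n\le200$. By Pinsker's inequality, this must be $\Omega(1)$. □

*Proof (of Theorem 6).* If $k>\epsilon^{-3}$, then $\epsilon^{-2}\log^2k=O(k)$ and Lemma 9 suffices. Otherwise let $k'=\min(k,\lfloor1/\epsilon\rfloor)$, so that $\log k'=\Theta(\log k)$. If $k'<k_0$, Lemma 9 again suffices. If $k'\ge k_0$, pad from rank $k'$ and combine Lemmas 9 and 10.

For general algorithms, padding transfers the $\Omega(\epsilon^{-2})$ bound for the self-join size [20]. For the $\Omega(k)$ bound, encode $x\in\{0,1\}^k$ by inserting the items $2i+x_i$. After one further insertion of the item $2l$, the residual is zero exactly when $x_l=0$. This solves the one-way index problem, which requires $\Omega(k)$ bits [11]. □

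## 6 Conclusions

The residual self-join size can be tracked under insertions and deletions in space $\tilde O(k+\epsilon^{-2})$, and no one-pass algorithm can improve on this by more than logarithmic factors. For linear sketches of real vectors of large dimension, the optimal number of counters is $\Theta(k+\epsilon^{-2}\log^2k)$ when $k\le\epsilon^{-2}$, and also when $\epsilon\ge k^{-1/2+\gamma}$ for a fixed $\gamma>0$. We have not determined whether the same formula holds in the range between these two.

## References

1. N. Alon, P. B. Gibbons, Y. Matias, and M. Szegedy. "Tracking Join and Self-Join Sizes in Limited Storage". In *Proceedings of ACM PODS*, 1999.
2. N. Alon, Y. Matias, and M. Szegedy. "The Space Complexity of Approximating the Frequency Moments". *Journal of Computer and System Sciences*, 58(1):137–147, 1999.
3. A. Andoni, R. Krauthgamer, and K. Onak. "Streaming Algorithms via Precision Sampling". In *Proceedings of IEEE FOCS*, 2011.
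4. V. Braverman and R. Ostrovsky. "Generalizing the Layering Method of Indyk and Woodruff: Recursive Sketches for Frequency-Based Vectors on Streams". In *Proceedings of APPROX-RANDOM*, 2013.
5. M. Charikar, K. Chen, and M. Farach-Colton. "Finding Frequent Items in Data Streams". In *Proceedings of ICALP*, 2002.
6. O. Collier, L. Comminges, and A. B. Tsybakov. "Minimax Estimation of Linear and Quadratic Functionals on Sparsity Classes". *Annals of Statistics*, 45(3), 2017.
7. S. Ganguly and L. Bhuvanagiri. "Hierarchical Sampling from Sketches: Estimating Functions over Data Streams". *Algorithmica*, 53(4), 2009.
8. S. Ganguly, D. Kesh, and C. Saha. "Practical Algorithms for Tracking Database Join Sizes". In *Proceedings of FSTTCS*, 2005.
9. N. Halko, P. G. Martinsson, and J. A. Tropp. "Finding Structure with Randomness: Probabilistic Algorithms for Constructing Approximate Matrix Decompositions". *SIAM Review*, 53(2):217–288, 2011.
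10. P. Indyk and D. P. Woodruff. "Optimal Approximations of the Frequency Moments of Data Streams". In *Proceedings of ACM STOC*, 2005.
11. I. Kremer, N. Nisan, and D. Ron. "On Randomized One-Round Communication Complexity". *Computational Complexity*, 8(1):21–49, 1999.
12. K. G. Larsen, R. Pagh, and J. Tětek. "CountSketches, Feature Hashing and the Median of Three". In *Proceedings of ICML*, 2021.
13. O. V. Lepski. "On a Problem of Adaptive Estimation in Gaussian White Noise". *Theory of Probability and its Applications*, 35(3), 1991.
14. Y. Li, H. Lin, and D. P. Woodruff. "Optimal Sketching for Residual Error Estimation for Matrix and Vector Norms". In *Proceedings of ICLR*, 2024. arXiv:2408.08494.
15. H. Lin, H.-A. Nguyen, and D. P. Woodruff. "On Sketching Trimmed Statistics". arXiv:2506.07342, 2025.
16. V. Nakos and Z. Song. "Stronger L2/L2 Compressed Sensing; Without Iterating". In *Proceedings of ACM STOC*, 2019.
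17. W. Ogryczak and A. Tamir. "Minimizing the Sum of the k Largest Functions in Linear Time". *Information Processing Letters*, 85(3), 2003.
18. E. Price and D. P. Woodruff. "(1+ε)-Approximate Sparse Recovery". In *Proceedings of IEEE FOCS*, 2011. arXiv:1110.4414.
19. M. Thorup and Y. Zhang. "Tabulation Based 4-Universal Hashing with Applications to Second Moment Estimation". In *Proceedings of ACM-SIAM SODA*, 2004.
20. D. P. Woodruff. "Optimal Space Lower Bounds for All Frequency Moments". In *Proceedings of ACM-SIAM SODA*, 2004.
21. D. P. Woodruff and S. Zhou. "Adversarially Robust Dense-Sparse Tradeoffs via Heavy-Hitters". arXiv:2412.05807, 2024.
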